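\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\pf}[1]{\bigskip\noindent{\sc Proof of #1.} }
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Investing and Stopping with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A hedge fund's fees depend on the levels at which its current investors came in. We solve the manager's problem keeping this entire profile, when investors enter and leave at individual thresholds with a bounded density, the reward is Lipschitz, and the fund level is absorbed at the ends of a bounded interval. The fee date is exponentially distributed, or fixed if the asset has no drift. The state is infinite-dimensional, but the value function is generated by one function of finitely many variables, the unique solution of a first-order equation in which continuation values are among the independent variables. The Sharpe ratio enters only through a boundary condition. We also give a polynomial-time approximation scheme, and show that a trailing stop is optimal when there is no drift, utility is increasing, and all investors follow stop-loss rules.
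\end{abstract}

\section{Introduction.}\label{S1}
Two clients of a hedge fund who bought in at different levels pay different performance fees. The manager's income therefore depends on the profile of the levels at which the money now in the fund arrived. Since clients come and go in response to performance, that profile depends on the whole path of the fund. D\"umbgen and Rogers \cite{dr} regard it as unworkable as a state variable, and remove it by assuming that nobody ever withdraws at a loss. The fees are then a function of the lowest, final and highest levels. Assuming also that the asset has no drift, they turn the manager's problem into a stopping problem for Brownian motion, and solve a random walk approximation to it.

Here we keep the profile. Each investor has two thresholds $a<b$. Some come in when the level rises to $b$ and cut their losses when it falls to $a$; others buy at $a$ and take their profits at $b$. A continuum of such investors is a Preisach operator, the standard model of hysteresis \cite{bs,m}. It remembers a nested sequence of past peaks and troughs of unbounded length, and in general no continuous finite-dimensional statistic of the path can replace this sequence.

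Our main result, Theorem \ref{T1}, is that the manager's problem nevertheless has an exact finite-dimensional solution. Between its last two turning points, the level can do nothing which is not forgotten when it returns to one of them. So the older memory matters only through a few running totals and two numbers, the values of the problem at those two points. {\em We treat these unknown values as independent variables.} The slope of the value function just after a turning point then satisfies a closed first-order equation, which we call the loop equation. Together with a boundary condition for short loops it has exactly one solution, and no regularity need be assumed for this. The value at any state is recovered from that solution by a recursion along the turning points.

The theorem is for Lipschitz rewards, a bounded density of thresholds, and a level absorbed at the ends of a bounded interval. It covers a driftless asset with a fixed fee date, as in \cite{dr}. It also covers an asset with any constant Sharpe ratio, provided that the fee date is exponentially distributed. The loop equation is the same in all cases, and only the boundary condition changes.

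First-order equations along a running extreme are familiar from the work of Dubins, Shepp and Shiryaev \cite{dss} and Peskir \cite{p98} on the maximum. Peskir \cite{p14} and Gapeev and Rodosthenous \cite{gr} solve problems with two running extremes. The fund models of Goetzmann, Ingersoll and Ross \cite{gir} and Guasoni and Ob\l\'oj \cite{go} carry a single high-water mark. In all of these the state is finite-dimensional. For deterministic control with Preisach hysteresis, Bagagiolo \cite{ba} characterizes the value by an infinite-dimensional Hamilton--Jacobi equation. We know of no earlier exact finite-dimensional equation for a stopping or stochastic control problem with this memory.

In Section \ref{S2} we state the main theorem, and show how a discrete version gives nearly optimal strategies in polynomial time. Section \ref{S3} puts the fees into the required form, and finds the optimal rule when there is no drift and all the investors follow stop-loss rules. Section \ref{S4} concludes, and the proofs are in the Appendix.

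\section{From memory to loops.}\label{S2}
We first set up the control problem and describe what it remembers. We then give the equation which solves it, and finally a scheme on a grid.

\subsection{The problem and its memory.}\label{PM}
The level of the fund starts at $w_0\in(0,1)$ and obeys
\begin{equation}
dw_t=\theta_t\,(dW_t+\lambda\,dt)
\end{equation}
until it is absorbed at $0$ or $1$. Here $W$ is a Brownian motion and $\lambda\ge0$ is the Sharpe ratio. A control $\theta$ is any bounded process previsible for $W$; no common bound is imposed.

A {\em path} is a continuous map from a compact time interval into $[0,1]$. We write $I,w,S$ for its lowest, final and highest values, $\omega\gamma$ for a concatenation, and $\omega\cdot s$ for $\omega$ continued monotonically to the level $s$. A number also stands for a constant path. The notations $[x,y]$ and $(x,y]$ are used whichever of $x,y$ is larger. A {\em sweep} from $x$ to $y$ is a path from $x$ to $y$ which stays in $[x,y]$.

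For real $a<b$, let $R_{ab}(\omega)=1$ if at some time $\omega$ was at or above $b$ and it has stayed strictly above $a$ ever since. Otherwise let $R_{ab}(\omega)=0$. The {\em state} of a path is $(I,w,S,R)$. Fix a bounded Borel function $m$ with values in $\R^d$, and a bounded Lipschitz function $F$ on $[0,1]^3\times\R^d$. The reward of a path is
\begin{equation}\label{G}
G(\omega)=F(I,w,S,Z(\omega)),\qquad
Z(\omega)=\iint_{I\le a<b\le1}R_{ab}(\omega)\,m(a,b)\,da\,db .
\end{equation}
It is paid at an independent exponential time of rate $\rho>0$, so the value after the history $\omega$ is
\begin{equation}\label{V}
V(\omega)=\sup_\theta\E\int_0^\infty\rho e^{-\rho t}\,G(\omega\,w_{[0,t]})\,dt,
\end{equation}
where $w$ starts from the end of $\omega$. We set
\[
p=1+\frac{\lambda^2}{2\rho}.
\]
Without drift the law of the fee date is immaterial, as the following form of \cite[Lemma 1]{dr} shows. Throughout, $X$ is a Brownian motion with the same starting point as $w$, absorbed at $0$ and $1$.

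\begin{lemma}\label{L1}
If $\lambda=0$ then
\[
V(\omega)=\sup_\theta\E\,G(\omega\,w_{[0,1]})=\sup_\tau\E\,G(\omega X_{[0,\tau]}),
\]
where $\tau$ runs over the stopping times of $X$. The first time $\tau^*$ at which $V=G$ is optimal.
\end{lemma}

For $x\le y$ put
\[
\Gamma(x,y)=\iint_{x\le a<b\le y}m(a,b)\,da\,db,\qquad\Gamma(y,x)=-\Gamma(x,y),
\]
and for a path $\gamma$ starting at $x$ put $\Delta(\gamma)=Z(\gamma)-\Gamma(I(\gamma),x)$. The next lemma collects classical properties of the Preisach operator \cite{bs,m}. The first is known as wiping out.

\begin{lemma}\label{L2}
(i) The state of $\omega\gamma$ is determined by the states of $\omega$ and $\gamma$. If a path ends at its highest or its lowest value, its state is determined by $(I,w,S)$, and $Z$ equals $\Gamma(I,S)$ or $0$ respectively. In particular, a sweep inside a path can be replaced by a monotone stretch without changing the state.

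(ii) Let $\gamma$ start at $x$, stay in $[x,y]$ and end at $w$. Then $|\Delta(\gamma)|\le\|m\|_\infty|w-x|$, and $\Delta(\gamma)=\Gamma(x,w)$ if $\gamma$ is a sweep. If $\omega$ ends with a sweep from $y$ to $x$, then $Z(\omega\gamma)=Z(\omega)+\Delta(\gamma)$.

(iii) Call two paths $\delta$-close if they can be parametrized, with pauses allowed, so as to differ by at most $\delta$. The values of $Z$ on $\delta$-close paths differ by at most $2\|m\|_\infty\delta$.
\end{lemma}

\noindent{\sc Proofs of Lemmas \ref{L1} and \ref{L2}.} See Appendix.

\medskip
The {\em memory} of a non-constant path is the following finite or infinite sequence. Let $x_1$ be whichever of $I,S$ was visited more recently, and let $x_0$ be the other. Write $t_k$ for the time of the last visit to $x_k$. If $k\ge1$ and $t_k$ is not the final time, let $x_{k+1}$ be the level farthest from $x_k$ which is visited after $t_k$. Then $x_{k+1}$ lies strictly between $x_k$ and $x_{k-1}$, and the path is a sweep on each $[t_k,t_{k+1}]$.

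\bigskip\noindent{\sc Remark.} If $m\ne0$ almost everywhere, no continuous statistic with values in some $\R^N$ determines the future behaviour of $Z$. Indeed, for $I\le t\le w\le u\le S$ we have
\[
Z(\omega\cdot t\cdot u)=\Gamma(I,u)+\iint_{I\le a<t,\ u<b\le S}R_{ab}(\omega)\,m(a,b)\,da\,db .
\]
These numbers determine $R$ almost everywhere, and a finite memory can be read from the corners of the staircase bounding $\{R=1\}$. The memories $(x_0,\dots,x_k)$ with $x_0,x_1,x_k$ fixed form an open subset of $\R^{k-2}$, which has no continuous injection into $\R^N$ when $k-2>N$.

\subsection{The loop equation.}\label{LE}
Fix $I<S$ for the moment, and write $f(w,z)=F(I,w,S,z)$. Choose $M>\sup|F|$ and $L>{\rm Lip}(F)(1+\|m\|_\infty)$. A {\em loop} is a list $\ell=(x,y,z;A,B)$, where $x\ne y$ lie in $[I,S]$, $z\in\R^d$, $A,B<M$, and the two {\em gaps}
\[
A-f(x,z),\qquad B-f(y,z+\Gamma(x,y))
\]
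are non-negative. Its {\em length} is $r=|y-x|$. The picture is that the level has just swept from $y$ to $x$ and that $Z$ now equals $z$. The value is $A$ now, and would be $B$ if the level went back to $y$.

We use a pointwise notion of variational inequality. On an interval with a given direction, let $Dv(s)$ be the upper Dini derivative of $v$ in that direction. The statement
\[
\min\{-Dv-k,\ v-g\}=0\quad\hbox{at }s
\]
means that $v(s)\ge g(s)$ and $Dv(s)\le-k(s)$, and that if $v(s)>g(s)$ then the one-sided derivative exists, is finite, and equals $-k(s)$.

Let $K$ be a function from loops to $(-\infty,\infty]$. A {\em branch} of $\ell$ is a continuous function $v<M$ on $(x,y]$, with $v(y)=B$, such that
\begin{equation}\label{branch}
\min\bigl\{-Dv(s)-K(s,x,z_s;v(s),A),\ \ v(s)-f(s,z_s)\bigr\}=0
\end{equation}
at every $s\in(x,y)$. Here $z_s=z+\Gamma(x,s)$, and the direction is from $x$ to $y$. We say that $K$ solves the {\em loop equation} if every loop has a branch, and every branch satisfies
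\begin{equation}\label{loop}
K(x,y,z;A,B)=\sup_{s\in(x,y]}\frac{v(s)-A}{|s-x|}.
\end{equation}

Thus $K$ on a loop is found by solving a scalar differential equation whose right-hand side is $K$ on shorter loops. To start this process we need a condition on short loops. For $c<A$ let
\[
k_c(r;A,B)=\frac{((B-c)^+)^p-(A-c)^p}{p\,r\,(A-c)^{p-1}}.
\]
This is the slope that would result from a constant reward $c$. The {\em boundary condition} is that, for all loops and all $c<A$,
\begin{equation}\label{bc}
\begin{aligned}
K(\ell)&\le k_c(r;A,B)\quad\hbox{if }c\ge f(x,z)+Lr,\\
K(\ell)&\ge k_c(r;A,B)\quad\hbox{if }c\le f(x,z)-Lr.
\end{aligned}
\end{equation}

\begin{theorem}\label{T1}
Let $m$ be bounded and Borel, $F$ bounded and Lipschitz, $\lambda\ge0$ and $\rho>0$.

(a) For each $I<S$, exactly one function $K=K_{I,S}$ satisfies the loop equation and \eqref{bc}. For this function, each loop has exactly one branch.

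(b) There is exactly one pair of continuous functions, $P<M$ on $\{0<I<w_0<S\le1\}$ and $Q<M$ on $\{0\le I<w_0<S<1\}$, such that
\[
P(I,1)=F(I,1,1,\Gamma(I,1)),\qquad Q(0,S)=F(0,0,S,0),
\]
and such that for $0<I<w_0<S<1$
\begin{equation}\label{outer}
\begin{aligned}
\min\{-D_SP-K_{I,S}(S,I,\Gamma(I,S);P,Q),\ P-F(I,S,S,\Gamma(I,S))\}&=0,\\
\min\{-D_IQ-K_{I,S}(I,S,0;Q,P),\ Q-F(I,I,S,0)\}&=0.
\end{aligned}
\end{equation}
The directions are those of increasing $S$ and decreasing $I$.

(c) The value $V(w_0)$ of \eqref{V} is the limit of $P(I,S)$ as $I\uparrow w_0$ and $S\downarrow w_0$. More generally, let $\omega$ be a path from $w_0$ with $0<I<w_0<S<1$ and with memory $(x_k)$. Set
\[
(v_0,v_1,z_1)=\begin{cases}(Q(I,S),\,P(I,S),\,\Gamma(I,S))&\hbox{if }x_1=S,\\ (P(I,S),\,Q(I,S),\,0)&\hbox{if }x_1=I.\end{cases}
\]
Let $z_{k+1}=z_k+\Gamma(x_k,x_{k+1})$, and let $v_{k+1}$ be the value at $x_{k+1}$ of the branch of $(x_k,x_{k-1},z_k;v_k,v_{k-1})$. Then $V(\omega)$ is the last term, or the limit, of the sequence $(v_k)$.
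\end{theorem}

\noindent{\sc Proof of Theorem \ref{T1}.} See Appendix.

\bigskip\noindent{\sc Remarks.} (i) The value function is continuous, so (c) also determines it on paths with $I=w_0$ or $S=w_0$. When $\lambda=0$ the theorem therefore gives the optimal rule $\tau^*$ of Lemma \ref{L1}.

(ii) By \eqref{loop}, $K(\ell)\ge(B-A)/r$ for every loop. Then \eqref{branch} shows that the quotient in \eqref{loop} does not increase as $s$ moves away from $x$. So $K$ is the initial slope of the branch, and it does not change when the end point $(y,B)$ slides along the branch. Formally, for $x<y$ and a positive second gap, this says that
\[
\partial_yK(x,y,z;A,B)=K(y,x,z+\Gamma(x,y);B,A)\;\partial_BK(x,y,z;A,B).
\]
This is a Burgers equation whose speed is the solution itself on the reversed loop. We make no use of this formal version.

(iii) The problem of \cite{dr} is the case $m=0$, $\lambda=0$. For Lipschitz rewards on a bounded interval, the theorem supplies the continuous-time characterization, with existence and uniqueness, which is left aside there.

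\subsection{Solving the problem on a grid.}\label{GR}
Let $h=1/n$, and suppose that $nw_0$ is an integer. Watching the level at its successive visits to the grid $h\mathbb Z$ gives a walk. Its memory has at most $n+1$ terms, but there are exponentially many possible memories. The loop structure lets us avoid listing them.

Round $\Gamma$ to $\hat\Gamma\in h^2\mathbb Z^d$, keeping it antisymmetric, and let $\Lambda=h^3\mathbb Z\cap[-M-1,M]$. Let $\hat f$ be $f$ rounded down to $\Lambda$. Put
\[
T(c,u,v)=c+\bigl[\tfrac12((u-c)^+)^p+\tfrac12((v-c)^+)^p\bigr]^{1/p},
\]
and let $\hat T$ be $T$ rounded down to $\Lambda$. Since $c\le T\le\max(c,u,v)$, the map $\hat T$ takes $\Lambda^3$ into $\Lambda$. It is non-decreasing in $u$ and $v$.

For each grid pair $I<S$ we build two tables $N$ and $b$. They are indexed by lists $\ell=(x,y,z;A,B)$ with $x\ne y$ on the grid in $[I,S]$, $z\in h^2\mathbb Z^d$ and $A,B\in\Lambda$. If $|y-x|=h$, set $N(\ell)=B$. Otherwise let $y'$ be the neighbour of $y$ on the side of $x$, and let $z'=z+\hat\Gamma(x,y')$. Define $b(\ell)$ to be the least $b\in\Lambda$ with
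\begin{equation}\label{tab}
b=\hat T\bigl(\hat f(y',z'),\,B,\,N(y',x,z';b,A)\bigr),
\end{equation}
and set $N(\ell)=N(x,y',z;A,b(\ell))$. A non-decreasing map of a finite lattice has a least fixed point, which increases with the map. By induction on $|y-x|$, the tables are therefore well defined and non-decreasing in $(A,B)$.

Next we find $\hat P,\hat Q$ in order of decreasing $S-I$, as in \cite{dr}. At each $(I,S)$ they are the least solution in $\Lambda^2$ of
\begin{equation}\label{tab2}
\begin{aligned}
\hat P&=\hat T\bigl(\hat f(S,\hat\Gamma(I,S)),\,\hat P(I,S+h),\,N(S,I,\hat\Gamma(I,S);\hat P,\hat Q)\bigr),\\
\hat Q&=\hat T\bigl(\hat f(I,0),\,\hat Q(I-h,S),\,N(I,S,0;\hat Q,\hat P)\bigr),
\end{aligned}
\end{equation}
where $\hat P(I,1)$ and $\hat Q(0,S)$ are the rounded rewards at absorption. Finally, with $\hat f$ taken at $I=S=w_0$, let
\[
\hat V_0=\hat T\bigl(\hat f(w_0,0),\,\hat P(w_0,w_0+h),\,\hat Q(w_0-h,w_0)\bigr).
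\]

\begin{theorem}\label{T2}
Under the assumptions of Theorem \ref{T1}, and with $nw_0$ an integer, $|\hat V_0-V(w_0)|\le C/n$, where $C$ depends only on $F,m,d,p$. The tables define a control whose expected reward in \eqref{V} is at least $V(w_0)-C/n$. The entries needed can be computed in $O(n^{2d+13})$ operations, counting an evaluation of $F$, $\Gamma$ or $T$ as one.
\end{theorem}

\noindent{\sc Proof of Theorem \ref{T2}.} See Appendix.

\bigskip\noindent{\sc Remark.} We have not tried to reduce the exponent, which is too large for practical use. The idea of solving a component of a finite decision process for all possible valuations of its exits is known in compositional verification; see Watanabe et al.\ \cite{wa}.

\section{The manager's problem with the full profile.}\label{S3}
A {\em follower} of type $(a,b)$, where $0\le a<b\le1$, holds one unit of the fund when $R_{ab}=1$. He buys when the level rises to $b$, and sells at a loss when it falls to $a$. A {\em bargain hunter} of type $(a,b)$ holds one unit when $R_{ab}=0$, so he buys at $a$ and sells at $b$. (Two-threshold rules of this kind are standard in models of entry and exit \cite{di}.) The two populations have bounded densities $\varphi_+(a,b)$ and $\varphi_-(a,b)$.

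We use the fee conventions of \cite{dr}. Money present at the start has basis $w_0$, and new money has basis equal to the level at which it enters. Only units held at the fee date pay, and a unit with basis $x$ pays $\beta+\alpha(w-x)^+$, where $\alpha,\beta\ge0$.

If $a<I$ or $b>S$, the holding and the basis of an investor of type $(a,b)$ are determined by $(I,S)$. Suppose then that $I\le a<b\le S$. The investor has been out of the fund at some time. So if he is in it now, his basis is $b$ for a follower and $a$ for a bargain hunter. Also $w\ge b$ forces $R_{ab}=1$, and $R_{ab}=1$ forces $w>a$. The fees of the two kinds of investor are therefore
\[
\beta R_{ab}+\alpha(w-b)^+\qquad\hbox{and}\qquad
\beta+\alpha(w-a)^+-R_{ab}\,(\beta+\alpha(w-a)).
\]
Integrating over types, the total fee is
\begin{equation}\label{fee}
f_0(I,w,S)+Z^1+wZ^2,\qquad m=\bigl(\beta\varphi_+-(\beta-\alpha a)\varphi_-,\ -\alpha\varphi_-\bigr),
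\end{equation}
with $f_0$ Lipschitz. The investors of \cite{dr} are the limiting followers with $a=b$ or $a=-\infty$. Their fees are a Lipschitz function of $(I,w,S)$, so they can be included by changing $f_0$.

If the manager's utility $U$ is Lipschitz on the range of the fee, his reward has the form \eqref{G} with $d=2$, after truncating $F$ outside the attainable set. So Theorems \ref{T1} and \ref{T2} apply.

\subsection{Stop-loss investors.}\label{SL}
Suppose that there are no bargain hunters and that $U$ is increasing. This is the model of \cite{dr} with withdrawals at a loss allowed. We may then take $d=1$, $m\ge0$ and $F$ non-decreasing in $z$. Without drift, half of the loop equation can now be solved explicitly, and the optimal rule needs only one variable beyond $(I,w,S)$.

\begin{theorem}\label{T3}
In the setting of Theorem \ref{T1}, let $\lambda=0$, $d=1$ and $m\ge0$, and let $F$ be non-decreasing in $z$.

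(a) For $x>y$,
\begin{equation}\label{expl}
K(x,y,z;A,B)=\max\Bigl\{\frac{B-A}{x-y},\ \sup_{y\le t<x}\frac{f(t,z-\Gamma(t,x))-A}{x-t}\Bigr\}.
\end{equation}

(b) Let $s$ be the highest level reached since the last visit to $I$. Put $A=V(w_0\cdot S\cdot I\cdot s)$ and $B=V(w_0\cdot S\cdot I)$. Let $\kappa=K(s,I,\Gamma(I,s);A,B)$, with $\kappa=0$ if $s=I$. Let $\eta(I,S,s)$ be the largest $t\in[I,s]$ such that
\[
f(t,\Gamma(I,s)-\Gamma(t,s))=A+\kappa\,(s-t),
\]
or $-\infty$ if there is none. Then $\tau^*=\inf\{u:X_u\le\eta(I_u,S_u,s_u)\}$.

(c) Suppose that $I<s<S$, that $m$ is continuous and strictly positive, and that $f$ is differentiable at $(s,\Gamma(I,s))$ with $\partial_zf>0$. Then $\eta(I,S,s)<s$.
\end{theorem}

\noindent{\sc Proof of Theorem \ref{T3}.} See Appendix.

\medskip
As a function of $s$, the number $A$ in (b) is the branch of the loop $(I,S,0;Q,P)$. It therefore solves a scalar equation with the explicit right-hand side \eqref{expl}.

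Part (c) changes one of the conclusions of \cite{dr}. There, the manager of an unsuccessful fund gambles until the level climbs back to a target. Once investors can leave at a loss, a recovering fund gains clients who would stay through a small reversal. Under the conditions of (c), the manager never stops at the top of a partial recovery. He lets it run, and follows it with a trailing stop.

\section{Conclusions.}\label{S4}
For investors who act at fixed thresholds, the profile of entry levels can be kept in the manager's problem. It cannot be summarized by finitely many continuous state variables, but the optimization can be, once two continuation values are admitted as coordinates. The same first-order equation then describes both stopping a Brownian motion and investing with a positive Sharpe ratio up to an exponential date. Nothing in Section \ref{S2} is specific to fees: the results hold for any reward of the form \eqref{G}.

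We have not treated a positive Sharpe ratio together with a fixed fee date. In that case $A$ and $B$ become functions of the time remaining, and the reduction is no longer finite-dimensional. For $\lambda>0$ we have found the value and nearly optimal controls, and we do not claim that the supremum is attained.

\section{Appendix}

\noindent{\sc Proof of Lemma \ref{L2}.}
(i) Directly from the definition,
\begin{equation}\label{cat}
R_{ab}(\omega\gamma)=\max\bigl\{R_{ab}(\gamma),\ R_{ab}(\omega)1_{\{a<I(\gamma)\}}\bigr\}.
\end{equation}
A path ending at its highest value has $R_{ab}=1_{\{b\le S\}}$, and one ending at its lowest value has $R_{ab}=1_{\{a<I,\,b\le S\}}$. This proves (i).

(ii) Let $x<y$, so that $\Delta(\gamma)=Z(\gamma)$. Only pairs with $x\le a<w$ contribute to it, which gives the bound. If $\omega$ ends with a sweep down from $y$ to $x$, then $R_{ab}(\omega)=0$ for $a\ge x$, and $R_{ab}(\omega)=1$ for $a<x$, $b\le y$. By \eqref{cat}, appending $\gamma$ leaves $R_{ab}$ unchanged for $a<x$, and changes it from $0$ to $R_{ab}(\gamma)$ for $a\ge x$. So $Z$ changes by $\Delta(\gamma)$.

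Let $x>y$. Then $\Delta(\gamma)$ is the integral of $(R_{ab}(\gamma)-1)m$ over $I(\gamma)\le a<b\le x$, and only pairs with $w<b\le x$ contribute. If $\omega$ ends with a sweep up from $y$ to $x$, then $R_{ab}(\omega)=1$ for $b\le x$, and $R_{ab}(\omega)=0$ for $b>x$, $a\ge y$. By \eqref{cat}, appending $\gamma$ changes $R_{ab}$ only for $I(\gamma)\le a<b\le x$, and there from $1$ to $R_{ab}(\gamma)$. Again $Z$ changes by $\Delta(\gamma)$. In both cases the formula for a sweep follows from (i).

(iii) For each $c>0$ the indicator $a\mapsto R_{a,a+c}$ is non-increasing. For $\delta$-close paths, $R_{a+\delta,b+\delta}(\omega)\le R_{ab}(\omega')$, and likewise with the paths exchanged. So for each $c$ the two indicators differ on a set of length at most $\delta$. The two domains of integration in \eqref{G} differ by an area at most $\delta$. \hfill$\Box$

\bigskip
We need three further lemmas. The power $1/p$ in the first is familiar from discounted goal problems; see Browne \cite{br}.

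\begin{lemma}\label{L3}
(i) Let $\sigma$ be the exit time of the level from an interval, or the time of its $j$th step on a grid. Let $Y\ge0$ be a bounded Borel function of the path up to $\sigma$ which is invariant under reparametrization. Then for every control
\[
\E[e^{-\rho\sigma}Y(w)]\le\bigl(\E\,Y(X)^p\bigr)^{1/p}.
\]

(ii) Let the level start at $s\in(x,y)$, and let $\sigma$ be its exit time from $(x,y)$. Given numbers $c_x,c_y$, let $\psi$ be the affine function equal to $(c_x^+)^p$ at $x$ and $(c_y^+)^p$ at $y$. Then $\sup_\theta\E[e^{-\rho\sigma}c_{w_\sigma}]=\psi(s)^{1/p}$.
\end{lemma}

\noindent{\sc Proof.} (i) Fix $u<\infty$, and let $\tilde\E$ refer to the measure under which $\tilde W_t=W_t+\lambda t$ is a Brownian motion up to time $u$. Under it $w$ is a martingale, so $\tilde\E[Y^p;\sigma\le u]\le\E\,Y(X)^p$ by the Dubins--Schwarz theorem. If $\lambda=0$ this is enough. Otherwise
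\[
\E[e^{-\rho\sigma}Y;\sigma\le u]=\tilde\E[\Xi_\sigma Y;\sigma\le u],\qquad
\Xi_t=\exp(\lambda\tilde W_t-\tfrac12\lambda^2t-\rho t).
\]
The exponent conjugate to $p$ is $q=1+2\rho/\lambda^2$, and $\Xi_t^q=\exp(q\lambda\tilde W_t-\frac12q^2\lambda^2t)$ is a martingale. Apply H\"older's inequality and let $u\to\infty$.

(ii) The upper bound follows from (i). If $\psi\equiv0$, take $\theta=0$. If $\lambda=0$, or if $\psi$ is a positive constant, take a large constant $\theta$, and switch it off on coming very close to an end at which the payoff is not positive. In the remaining case take $\theta=\lambda p\,\psi(w)/((p-1)\psi')$. Then $\psi(w)$ is a geometric Brownian motion, so it never reaches an end at which $\psi=0$. By It\^o's formula $e^{-\rho t}\psi(w_t)^{1/p}$ is a bounded martingale up to $\sigma$, which gives equality. \hfill$\Box$

\bigskip
An {\em exit problem} consists of a closed interval $J\subset[0,1]$, a running reward $g$ on the paths in $J$ from a given starting point, and an exit reward $g^\partial\ge g$ on those paths which finish at an end of $J$. Both rewards are bounded functions of the state, and both change by $O(\delta)$ between $\delta$-close paths. The value is
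\[
V(\omega)=\sup_\theta\E\Bigl[\int_0^H\rho e^{-\rho t}g(\omega\,w_{[0,t]})\,dt+e^{-\rho H}g^\partial(\omega\,w_{[0,H]})\Bigr],
\]
where $H$ is the first time that $w$ is at an end of $J$. It is a function of the state, and $V\ge g$ because $\theta=0$ is allowed.

By Lemma \ref{L2} we have two examples. Problem \eqref{V} has $J=[0,1]$ and $g=g^\partial=G$. The {\em loop problem} for $\ell=(x,y,z;A,B)$ has $J=[x,y]$, paths $\gamma$ from $x$, running reward $f(w,z+\Delta(\gamma))$, and exit rewards $A$ at $x$ and $B$ at $y$. We write $V^\ell$ for its value.

\begin{lemma}\label{L4}
In an exit problem, the values of $\delta$-close paths differ by $O(\delta^{1/(2p)})$. If $\sigma$ is the exit time from a subinterval of $J$, then
\begin{equation}\label{dpp}
V(\omega)=\sup_\theta\E\Bigl[\int_0^\sigma\rho e^{-\rho t}g(\omega\,w_{[0,t]})\,dt+e^{-\rho\sigma}V(\omega\,w_{[0,\sigma]})\Bigr]\ \ge\ \E\,V(\omega X_{[0,\sigma]}).
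\end{equation}
\end{lemma}

\noindent{\sc Proof.} Suppose that $\omega$ finishes within $\delta$ of an end $j$ of $J$, with $\delta$ small. Until the level is at distance $\sqrt\delta$ from $j$, the running reward is at most $g^\partial(\omega\cdot j)+O(\sqrt\delta)$, and the exit reward is within $O(\sqrt\delta)$ of $g^\partial(\omega\cdot j)$. By Lemma \ref{L3}, the discounted probability of reaching that distance before $j$ is at most $\delta^{1/(2p)}$. So every control earns at most $g^\partial(\omega\cdot j)+O(\delta^{1/(2p)})$. A large constant control earns at least $g^\partial(\omega\cdot j)-O(\sqrt\delta)$.

Now let $\omega,\omega'$ be $\delta$-close, and take a control for $\omega$. Use it for $\omega'$ until one of the two levels reaches an end, and use a large constant thereafter. Up to that time the two histories remain $\delta$-close, and at that time both levels are within $\delta$ of the same end. So the loss is $O(\delta^{1/(2p)})$, which proves the first claim.

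The equality in \eqref{dpp} is the dynamic programming principle. One inequality follows by conditioning at $\sigma$. For the other, note from Lemma \ref{L2}(i) that the state at $\sigma$ is determined by the exit point and the opposite extreme of $w_{[0,\sigma]}$. Divide the range of that extreme into finitely many short intervals, and paste in one nearly optimal control for each. The last inequality in \eqref{dpp} follows by letting a constant $\theta$ tend to infinity. \hfill$\Box$

\pf{Lemma \ref{L1}}
By the Dubins--Schwarz theorem, $w_{[0,t]}$ is a reparametrization of $X$ run up to a stopping time of some filtration in which $X$ is an absorbed Brownian motion. The Snell envelope of $G$ in the natural filtration remains a supermartingale in the larger one, since its martingale part is a stochastic integral against $X$. Hence $\E\,G(\omega\,w_{[0,t]})$ is at most the stopping value, for every $t$ and $\theta$.

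Conversely, take a stopping rule, which we may assume stops no later than absorption. Use a constant $\theta$ until the rule is triggered, and $0$ afterwards. As the constant tends to infinity, the expected rewards at time $1$ and at the exponential time both tend to that of the rule.

Thus the continuous process $V(\omega X_{[0,t]})$ is the Snell envelope of a bounded continuous reward, which is constant after an almost surely finite time. The first time that the two meet is optimal \cite[Appendix D]{ks}. \hfill$\Box$

\begin{lemma}\label{L5}
In an exit problem, let $\omega$ finish at $x$. For $s\ne x$ put
\[
v(s)=V(\omega\cdot s),\qquad\kappa(s)=\sup_{t\in[x,s)}\frac{V(\omega\cdot s\cdot t)-v(s)}{|s-t|}.
\]
Then $\min\{-Dv(s)-\kappa(s),\ v(s)-g(\omega\cdot s)\}=0$ at every such $s$ in the interior of $J$, the direction being away from $x$.
\end{lemma}

\noindent{\sc Proof.} Say $x<s$. Fix $t\in[x,s)$, and run $X$ from $s$ until it leaves $(t,s+\delta)$. By Lemma \ref{L2}(i), if it leaves at the top the state is that of $\omega\cdot(s+\delta)$. If it leaves at the bottom, which has probability $\pi=\delta/(s+\delta-t)$, the state is that of $\omega\cdot s'\cdot t$ for some $s'\in[s,s+\delta]$. By Lemma \ref{L4}, as $\delta\downarrow0$,
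\[
v(s)\ge(1-\pi)\,v(s+\delta)+\pi\,\{V(\omega\cdot s\cdot t)+o(1)\}.
\]
Hence $Dv(s)\le-(V(\omega\cdot s\cdot t)-v(s))/(s-t)$ for every $t$, and so $Dv(s)\le-\kappa(s)$.

Now suppose that $v(s)>c>g(\omega\cdot s)$. By continuity, if $t$ is close to $s$ and $\delta$ is small, then $V>c>g$ on every continuation of $\omega\cdot s$ which stays in $[t,s+\delta]$. Write $\Psi(u)=(u-c)^p$. By \eqref{dpp}, $v(s)-c\le\sup_\theta\E[e^{-\rho\sigma}(V-c)]$, with $V$ evaluated at the exit time $\sigma$. Lemma \ref{L3}(i) then gives
\[
\Psi(v(s))\le(1-\pi)\,\Psi(v(s+\delta))+\pi\,\{\Psi(V(\omega\cdot s\cdot t))+o(1)\}.
\]
Since $v$ is continuous, it follows that
\[
\Psi'(v(s))\,\liminf_{\delta\downarrow0}\frac{v(s+\delta)-v(s)}{\delta}\ \ge\ -\frac{\Psi(V(\omega\cdot s\cdot t))-\Psi(v(s))}{s-t}.
\]
In particular $Dv(s)>-\infty$, so $\kappa(s)$ is finite. Insert the bound $V(\omega\cdot s\cdot t)\le v(s)+\kappa(s)(s-t)$ and let $t\uparrow s$. The lower limit is then at least $-\kappa(s)$, so the derivative exists and equals $-\kappa(s)$. \hfill$\Box$

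\pf{Theorem \ref{T1}}
We use repeatedly the fact that a continuous function is non-decreasing in a given direction if its lower Dini derivative in that direction is non-negative outside a countable set.

\medskip\noindent{\em Step 1: existence.} Define
\[
K^*(\ell)=\sup_{s\in(x,y]}\frac{V^\ell(x\cdot s)-A}{|s-x|}.
\]
The reward of a fixed control in the loop problem is affine in $(A,B)$, with non-negative coefficients whose sum is at most $1$. Hence:
\begin{quote}
$(*)$ $K^*$ is convex and lower semicontinuous in $(A,B)$, non-increasing in $A$ and non-decreasing in $B$. It does not increase when the same positive constant is added to $A$ and $B$.
\end{quote}

Consider either problem \eqref{V} or a loop problem, and call its value $V$. Let $\omega$ end with a sweep from $y$ to $x$, and let $z$ be the current value of the last argument of the reward. Along a continuation $\gamma$ in $[x,y]$, the extremes do not change and that argument is $z+\Delta(\gamma)$, by Lemma \ref{L2}(ii). When $\gamma$ is at $x$ the state is that of $\omega$, and when it is at $y$ the state is that of $\omega\cdot y$, by Lemma \ref{L2}(i). So \eqref{dpp} gives the key identity
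\begin{equation}\label{key}
V(\omega\gamma)=V^\ell(\gamma),\qquad\ell=(x,y,z;V(\omega),V(\omega\cdot y)).
\end{equation}

Now take any loop $\ell=(x,y,z;A,B)$, and let $v(s)=V^\ell(x\cdot s)$. This function is continuous and less than $M$, and $v(y)=B$. Apply \eqref{key} inside this loop problem to the sweep $x\cdot s$. Since $V^\ell(x\cdot s\cdot x)=A$, the quantity $\kappa(s)$ of Lemma \ref{L5} equals $K^*(s,x,z_s;v(s),A)$. By that lemma, $v$ is a branch for $K^*$.

It is the only one. If two branches had $v_1(s)>v_2(s)$, then $v_1$ would lie strictly above the obstacle from $s$ until they first meet, which happens no later than $y$. On that interval the lower Dini derivative of $v_1-v_2$ is non-negative by $(*)$, which is impossible. So $K^*$ solves the loop equation.

By Lemma \ref{L2}(ii), the running reward of the loop problem is within $Lr$ of $f(x,z)$. If it is replaced by a constant $c<A$, Lemma \ref{L3}(ii) shows that the value becomes $c+\psi^{1/p}$, where $\psi$ interpolates $(A-c)^p$ and $((B-c)^+)^p$. This function is concave, equals $A$ at $x$, and has slope $k_c(r;A,B)$ there. Comparing rewards gives \eqref{bc}.

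\medskip\noindent{\em Step 2: a bound for any solution.} Let $K$ satisfy the loop equation and \eqref{bc}, and let $v$ be a branch of $\ell$. The restriction of $v$ to $(x,s_0]$ is a branch of the loop $(x,s_0,z;A,v(s_0))$. Therefore
\begin{equation}\label{restr}
\sup_{s\in(x,s_0]}\frac{v(s)-A}{|s-x|}=K(x,s_0,z;A,v(s_0)).
\end{equation}
Suppose that the length and the first gap of $\ell$ are at least $\varepsilon$. Take $|s_0-x|=\delta=\min(\varepsilon,\varepsilon/(2L))$ and $c=A-\varepsilon/2$. Then \eqref{restr} and \eqref{bc} give
\begin{equation}\label{bound}
-2M/\varepsilon\le K(\ell)\le\max\{k_c(\delta;A,M),\,2M/\delta\}\le C_\varepsilon,
\end{equation}
where $C_\varepsilon$ depends only on $\varepsilon,L,M,p$.

\medskip\noindent{\em Step 3: comparison.} Let $K$ be any solution, and let $(K_1,K_2)$ be $(K,K^*)$ or $(K^*,K)$. Fix $\varepsilon>0$. Let ${\cal L}_\varepsilon$ be the set of loops with both gaps at least $\varepsilon$, and write $\ell-\varepsilon$ for $\ell$ with $A$ and $B$ both lowered by $\varepsilon$. We claim that
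\begin{equation}\label{comp}
K_1(\ell)\le K_2(\ell-\varepsilon)\qquad\hbox{for all }\ell\in{\cal L}_\varepsilon .
\end{equation}
Let $e(r)$ be the supremum of $(K_1(\ell)-K_2(\ell-\varepsilon))^+$ over loops in ${\cal L}_\varepsilon$ of length at most $r$, or $0$ if there are none. Put $r_0=\varepsilon/(4L)$, and for a given $\ell\in{\cal L}_\varepsilon$ put $c=f(x,z)+\varepsilon/2$. If $r\le r_0$, then \eqref{bc} gives
\[
K_1(\ell)\le k_c(r;A,B)=k_{c-\varepsilon}(r;A-\varepsilon,B-\varepsilon)\le K_2(\ell-\varepsilon).
\]
So the non-decreasing function $e$ vanishes on $(0,r_0]$, and by \eqref{bound} it is bounded.

Let $\ell\in{\cal L}_\varepsilon$ have length $r>r_0$. Let $v_1$ be a $K_1$-branch of $\ell$, and let $v_2-\varepsilon$ be a $K_2$-branch of $\ell-\varepsilon$. Consider a point $s$ at which $v_1>v_2$. There $v_1$ is strictly above the obstacle, and both loops $(s,x,z_s;v_i(s),A)$ belong to ${\cal L}_\varepsilon$. Suppressing the arguments $s,x,z_s$, we have
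\[
K_1(v_1,A)\le K_2(v_2-\varepsilon,A-\varepsilon)+e(|s-x|).
\]
Indeed, if $K_1=K^*$ we first replace $v_1$ by $v_2$ using $(*)$, and then use the definition of $e$. If $K_2=K^*$ we take the same two steps in the other order. So wherever $v_1>v_2$, the lower Dini derivative of $v_1-v_2$ is at least $-e(|s-x|)$. Since $v_1(y)=v_2(y)$, we conclude that
\begin{equation}\label{diff}
v_1-v_2\le\int_0^re(u)\,du\qquad\hbox{on }(x,y].
\end{equation}

Let $s_0\in(x,y)$ be at distance $r_0$ from $x$, and put $q_i(s)=(v_i(s)-A)/|s-x|$. On $[s_0,y]$ we have $q_1-q_2\le r_0^{-1}\int_0^re$. On the rest of the interval, \eqref{restr} and \eqref{bc} give
\[
\sup_{(x,s_0]}q_1\le k_c(r_0;A,v_1(s_0)),\qquad\sup_{(x,s_0]}q_2\ge k_c(r_0;A,v_2(s_0)).
\]
Since $A-c\ge\varepsilon/2$, the function $k_c(r_0;A,\cdot)$ is non-decreasing and Lipschitz on $(-\infty,M]$, with a constant that does not depend on $\ell$. By \eqref{diff} and \eqref{loop}, therefore, $K_1(\ell)\le K_2(\ell-\varepsilon)+C\int_0^re$, with $C$ independent of $\ell$. Thus $e(r)\le C\int_0^re$, and Gronwall's lemma gives $e=0$. This proves \eqref{comp}.

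\medskip\noindent{\em Step 4: uniqueness.} By \eqref{comp}, $K^*(\ell+\varepsilon)\le K(\ell)$ for every loop and all small $\varepsilon$. Lower semicontinuity gives $K^*\le K$. If both gaps of $\ell$ are positive, then also $K(\ell)\le K^*(\ell-\varepsilon)$ for small $\varepsilon$. Near such $(A,B)$ the function $K^*$ is finite and convex, hence continuous, and so $K(\ell)=K^*(\ell)$.

Next suppose only that the first gap of $\ell$ is positive, and let $v$ be a $K$-branch. Where $v$ is strictly above the obstacle, the loop appearing in \eqref{branch} has both gaps positive, so $K=K^*$ there. Elsewhere $Dv\le-K\le-K^*$. Hence $v$ is a $K^*$-branch, and $K(\ell)=K^*(\ell)$ by \eqref{loop}.

Finally let $\ell$ be arbitrary. Where $v$ is strictly above the obstacle, the loop in \eqref{branch} has a positive first gap, so the same argument applies. This proves (a).

\medskip\noindent{\em Step 5: the outer system.} Put $P(I,S)=V(w_0\cdot I\cdot S)$ and $Q(I,S)=V(w_0\cdot S\cdot I)$. These functions are continuous and have the stated boundary values. By Lemma \ref{L2}(i), they are the values of all paths with extremes $I,S$ which end at $S$ and at $I$ respectively. Lemma \ref{L5}, applied to $w_0\cdot I$ and to $w_0\cdot S$, together with \eqref{key}, gives \eqref{outer}.

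For uniqueness, fix $\varepsilon\in(0,1)$. The definition of $K^*$ does not involve $M$, so $(*)$ and \eqref{bound} also hold with $M+2$ in place of $M$. A bounded convex non-decreasing function is Lipschitz away from the right end of its domain. So on loops with length and first gap at least $\varepsilon$, the function $K$ is Lipschitz in $B\le M+1$, with a constant $C$ that does not depend on the loop or on $(I,S)$.

Let $(P_1,Q_1)$ and $(P_2,Q_2)$ be two solutions. For $\varepsilon\le r<1$, let $e(r)$ now be the supremum of $(P_1-P_2-\varepsilon)^+$ and $(Q_1-Q_2-\varepsilon)^+$ over $0<I<w_0<S<1$ with $S-I\ge r$. At a point with $S-I\ge\varepsilon$ and $P_1>P_2+\varepsilon$, the Lipschitz bound and $(*)$ give
\[
K(P_1,Q_1)\le K(P_1,Q_2+\varepsilon)+Ce(S-I)\le K(P_2,Q_2)+Ce(S-I),
\]
where the other arguments are those in the first line of \eqref{outer}. Since $P_1=P_2$ at $S=1$, integration in $S$ gives $P_1-P_2-\varepsilon\le C\int_{S-I}^1e$. The same bound holds for $Q$. So $e(r)\le C\int_r^1e$, and $e=0$. Letting $\varepsilon\downarrow0$ and exchanging the two solutions proves (b).

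\medskip\noindent{\em Step 6: reconstruction.} Let $\omega_k$ be $\omega$ stopped at $t_k$. We claim that for $k\ge1$
\[
V(\omega_k)=v_k,\qquad V(\omega_k\cdot x_{k-1})=v_{k-1},\qquad Z(\omega_k)=z_k .
\]
For $k=1$ this follows from Step 5 and Lemma \ref{L2}(i). Suppose that it holds for $k$. The path $\omega_k$ ends with a sweep from $x_{k-1}$ to $x_k$. By Lemma \ref{L2}(i), $\omega_{k+1}$ has the state of $\omega_k\cdot x_{k+1}$, and $\omega_{k+1}\cdot x_k$ has the state of $\omega_k$. The claim for $k+1$ now follows from \eqref{key}, the description of the branch in Step 1, and Lemma \ref{L2}(ii).

If the memory is finite, the last $\omega_k$ is $\omega$. Otherwise the times $t_k$ converge, so $|x_{k+1}-x_k|\to0$. Since $\omega$ and $\omega_k$ are $|x_{k+1}-x_k|$-close, Lemma \ref{L4} gives $v_k\to V(\omega)$. The same lemma gives $P(I,S)\to V(w_0)$. \hfill$\Box$

\pf{Theorem \ref{T2}}
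Let $\xi=(x_0,\dots,x_k)$ be a memory of the walk, whose path we interpolate linearly. Compute $z_1,\dots,z_k$ as in Theorem \ref{T1}(c), with $\hat\Gamma$ in place of $\Gamma$, and put $\hat g(\xi)=\hat f(x_k,z_k)$. Before the first step put $\hat g=\hat f(w_0,0)$. There are at most $n$ roundings, each of size $O(h^2)$, and the path of the level is $2h$-close to that of the walk. By Lemma \ref{L2}(iii), replacing $G$ by $\hat g$ changes the reward of every control by $O(h)$.

Define the discrete branch of $\ell$ by $v(y)=B$ and $v(s')=b(x,s,z;A,v(s))$, where $s'\ne x$ is the neighbour of $s$ on the side of $x$. By the recursion for $N$, the number $N(\ell)$ is the value of this branch at the neighbour of $x$. Use these branches and $\hat P,\hat Q$ in the recursion of Theorem \ref{T1}(c), and set $\hat V(\xi)=v_k$. Before the first step set $\hat V=\hat V_0$, and at absorption set $\hat V=\hat g$. We claim that at every unabsorbed $\xi$
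\begin{equation}\label{bell}
\hat V(\xi)=\hat T(\hat g(\xi),\hat V(\xi^+),\hat V(\xi^-)),
\end{equation}
where $\xi^+$ results from a step away from $x_{k-1}$, and $\xi^-$ from a step towards it.

Before the first step, \eqref{bell} is the definition of $\hat V_0$. For $k\ge1$, a step towards $x_{k-1}$ either adds a term to the memory, or returns to $x_{k-1}$, where the value is $v_{k-1}$. In both cases $\hat V(\xi^-)=N(x_k,x_{k-1},z_k;v_k,v_{k-1})$. For $k=1$, \eqref{bell} is therefore \eqref{tab2}. For $k\ge2$, a step away from $x_{k-1}$ moves to the next point of the current branch. If that point is $x_{k-2}$, the memory shortens and the value is $v_{k-2}$, which is also the end value of the branch. So \eqref{bell} is \eqref{tab}.

Let $\sigma_j$ be the time of the $j$th step, and let $\nu$ be the number of steps to absorption. By Lemma \ref{L3}(ii), the supremum of the expected reward over one step from $\xi$, with running reward $\hat g$ and terminal reward $\hat V$, is $T(\hat g(\xi),\hat V(\xi^+),\hat V(\xi^-))$. By \eqref{bell} this lies in $[\hat V(\xi),\hat V(\xi)+h^3]$. Summing over the steps, every control earns at most $\hat V_0+h^3\Sigma$ from $\hat g$, where
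\[
\Sigma=\sum_{j\ge0}\E[e^{-\rho\sigma_j};j<\nu].
\]
The control which at each step uses a strategy from Lemma \ref{L3}(ii) that is within $h^3$ of the supremum earns at least $\hat V_0-h^3\Sigma$. It is bounded, since only finitely many one-step problems occur.

For the simple random walk the expected time to absorption is at most $n^2/4$ from any point, so the probability that $\nu>j$ is at most $2^{-\lfloor j/n^2\rfloor}$. By Lemma \ref{L3}(i), for every control
\[
\Sigma\le n^2/(1-2^{-1/p})\le2pn^2 .
\]
This also shows that the remainder in the summation tends to zero. Hence $h^3\Sigma\le2ph$, and both error bounds follow.

Only entries reached by the recursion from \eqref{tab2} are needed. In each of them $z$ is within $O(h)$ of an attainable value of $Z$, so $z$ takes $O(n^{2d})$ values. There are $O(n^4)$ choices of $(I,S,x,y)$ and $O(n^6)$ choices of $(A,B)$. Each least fixed point takes $O(n^3)$ iterations. \hfill$\Box$

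\pf{Theorem \ref{T3}}
(a) Let $\kappa$ be the right-hand side of \eqref{expl}. Put $\phi(t)=f(t,z-\Gamma(t,x))$ and $\chi(t)=A+\kappa(x-t)$. The number $\kappa$ is finite, because $\phi$ is Lipschitz and $\phi(x)\le A$. We have $\chi\ge\phi$ on $[y,x]$, $\chi(x)=A$ and $\chi(y)\ge B$.

A path $\gamma$ in the loop which ends at $t$ has $R_{ab}=0$ for $a\ge t$. Since $m\ge0$, this gives $\Delta(\gamma)\le-\Gamma(t,x)$. So the running reward is at most $\phi(w)$, with equality after a sweep. As $w$ is a bounded martingale,
\begin{equation}\label{line}
V^\ell(\gamma)\le\chi(w),
\end{equation}
and hence $K(\ell)\le\kappa$. The reverse inequality holds because $V^\ell(x\cdot t)\ge\phi(t)$ and $V^\ell(x\cdot y)=B$.

(b) If $s=I$, then $w=I$ and $V=A$, so $w\le\eta$ holds exactly when $V=G$. Suppose that $s>I$, and split the history as $\omega\gamma$ at the last visit to $s$. Then $\omega$ ends with a sweep from $I$ to $s$ and has the state of $w_0\cdot S\cdot I\cdot s$, and $(I,S,s)$ is constant along $\gamma$. By \eqref{key}, $V(\omega\gamma)=V^\ell(\gamma)$ for $\ell=(s,I,\Gamma(I,s);A,B)$. Let $\phi,\chi$ be as in (a) for this loop.

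If $w\le\eta$, consider the first time that $\gamma$ is at $\eta$. Up to then $\gamma$ is a sweep, so at that time $G=\phi(\eta)=\chi(\eta)\ge V$ by \eqref{line}. Hence $\tau^*$ has already occurred.

Suppose instead that $\gamma$ has stayed above $\eta$, so that $A>\phi(s)$. Put $t_*=\max(\eta,I)$. We claim that $V(\omega\cdot t_*)\ge\chi(t_*)$. This is clear if $\eta\ge I$. If $\eta=-\infty$, the inner supremum in \eqref{expl} is attained, because the quotient tends to $-\infty$ as $t\uparrow s$. It is then less than $\kappa$, so $\chi(I)=B$, and again the claim holds.

Now run $X$ until it hits $s$ or $t_*$. The resulting states are those of $\omega$ and $\omega\cdot t_*$, so \eqref{dpp} gives
\[
V(\omega\gamma)\ge\chi(w)>\phi(w)\ge G(\omega\gamma).
\]
Thus $V>G$ at all times before the infimum in (b), and that infimum equals $\tau^*$.

(c) Put $v(u)=V(w_0\cdot S\cdot I\cdot u)$, so that $v(u)\ge f(u,\Gamma(I,u))$ for $I<u<S$. If $\eta=s$, equality holds at $u=s$, and then
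\[
Dv(s)\ge\partial_wf+\partial_zf\int_I^sm(a,s)\,da>\partial_wf .
\]
On the other hand $\Gamma(t,s)=O((s-t)^2)$, so letting $t\uparrow s$ in \eqref{expl} gives $\kappa\ge-\partial_wf$. Lemma \ref{L5} and \eqref{key} now give $Dv(s)\le-\kappa\le\partial_wf$, a contradiction. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{ba} F.~Bagagiolo. Viscosity solutions for an optimal control problem with Preisach hysteresis nonlinearities. {\em ESAIM: Control, Optimisation and Calculus of Variations}, 10:271--294, 2004.

\bibitem{bs} M.~Brokate and J.~Sprekels. {\em Hysteresis and Phase Transitions}. Springer, 1996.

\bibitem{br} S.~Browne. Survival and growth with a liability: optimal portfolio strategies in continuous time. {\em Mathematics of Operations Research}, 22:468--493, 1997.

\bibitem{di} A.~Dixit. Entry and exit decisions under uncertainty. {\em Journal of Political Economy}, 97:620--638, 1989.

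\bibitem{dss} L.~E. Dubins, L.~A. Shepp and A.~N. Shiryaev. Optimal stopping rules and maximal inequalities for Bessel processes. {\em Theory of Probability and its Applications}, 38:226--261, 1993.

\bibitem{dr} M.~D\"umbgen and L.~C.~G. Rogers. Investing and stopping. arXiv:1403.0202, 2014.

\bibitem{gr} P.~V. Gapeev and N.~Rodosthenous. Optimal stopping problems in diffusion-type models with running maxima and drawdowns. arXiv:1405.4438, 2014.

\bibitem{gir} W.~N. Goetzmann, J.~E. Ingersoll and S.~A. Ross. High-water marks and hedge fund management contracts. {\em The Journal of Finance}, 58:1685--1717, 2003.

\bibitem{go} P.~Guasoni and J.~Ob\l\'oj. The incentives of hedge fund fees and high-water marks. {\em Mathematical Finance}, 26:269--295, 2016.

\bibitem{ks} I.~Karatzas and S.~E. Shreve. {\em Methods of Mathematical Finance}. Springer, 1998.

\bibitem{m} I.~D. Mayergoyz. {\em Mathematical Models of Hysteresis}. Springer, 1991.

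\bibitem{p98} G.~Peskir. Optimal stopping of the maximum process: the maximality principle. {\em Annals of Probability}, 26:1614--1640, 1998.

\bibitem{p14} G.~Peskir. Quickest detection of a hidden target and extremal surfaces. {\em Annals of Applied Probability}, 24:2340--2370, 2014.

\bibitem{wa} K.~Watanabe, M.~van der Vegt, I.~Hasuo, J.~Rot and S.~Junges. Pareto curves for compositionally model checking string diagrams of MDPs. arXiv:2401.08377, 2024.

\end{thebibliography}
\end{document}
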